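\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed,hyperref}
\newcommand{\E}{{\bf E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\U}{{\bf U}}
\newcommand{\V}{{\bf V}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\etal}{{\it et al.}}
\begin{document}
\title{Binary $\ell_0$-Low Rank Approximation\\ without the Labelling Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Streaming approximation schemes for binary $\ell_0$-low rank approximation spend their last pass on assigning rows to centers. We study when this pass can be dropped. If the $n$ rows, each of $d$ bits, arrive in random order, we give a single-pass PTAS that writes out the whole approximating matrix using $O(d\veps^{-2}\log n)$ bits for every fixed rank, and we prove a matching lower bound. In worst-case order, $o(n)$ bits force the ratio to be $\Omega(d)$ even for rank one, but ratio $1+\veps$ is restored if the output may have polylogarithmic rank.
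\end{abstract}

\section{Introduction}
A standard way to summarise binary data is to replace it by a nearby matrix of small rank. We use the formulation of Ban \etal~\cite{ban}, which covers both $GF(2)$ and the Boolean semiring. Throughout, $n\ge d\ge2$, and $\ham$ denotes Hamming distance.

\begin{quote}
\underline{\it Generalised binary $\ell_0$-rank-$r$}: The input is $\A\in\{0,1\}^{n\times d}$ and a function $\{0,1\}^r\times\{0,1\}^r\to\{0,1\}$ that serves as the inner product in matrix multiplication. Find $\B=\U\cdot\V$, with $\U\in\{0,1\}^{n\times r}$ and $\V\in\{0,1\}^{r\times d}$, that differs from $\A$ in as few entries as possible.
\end{quote}
Each row of $\B$ is one of the $k=2^r$ vectors $u\cdot\V$. So this is a special case of the following problem of Fomin \etal~\cite{fomin}.

\begin{quote}
\underline{\it Constrained binary $k$-means}: The input consists of rows $x_1,\dots,x_n\in\{0,1\}^d$ and nonempty relations $R_1,\dots,R_d\subseteq\{0,1\}^k$. A tuple of centers $C=(c_1,\dots,c_k)$ is {\em feasible} if $(c_1[l],\dots,c_k[l])\in R_l$ for all $l$. Find a feasible $C$ minimising $\Phi(C)=\sum_i\ham(x_i,C)$, where $\ham(x,C)=\min_j\ham(x,c_j)$.
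\end{quote}
Let $OPT$ be the optimum, and let $OPT^\star\le OPT$ be the optimum without the relations. By {\em rank one} we mean $r=1$ with the usual product, so that the centers are $0$ and a free vector $v$.

\paragraph{The labelling pass}
Bhattacharya, Goyal, Jaiswal and Kumar~\cite{bgjk} find $(1+\veps)$-approximate centers in three passes and space $d(\log n)^k2^{\tilde O(k^2/\veps^2)}$. They use a fourth pass to produce $\B$, and they ask whether one pass and logarithmic space can suffice. (As in their paper, ``logarithmic'' refers to the factor multiplying $d$.) A single pass now suffices for the centers, because a streaming $k$-means coreset preserves the cost of every tuple~\cite{cwz,eehs}. The last pass has survived. The algorithms of Velingker \etal~\cite{vvwz} and of Neumann and Miettinen~\cite{nm} both read the input a second time to compute the left factor. This suggests a question.
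\begin{quote}
{\it Can the approximating matrix be written out during the same pass in which its centers are being learned?}
\end{quote}

The output does not fit in memory, so it goes to a write-only tape. A {\em writer} reads the rows once and may append to the tape at any time. There are two natural formats.
\begin{itemize}
\item {\em Row output} (writing $\B$). For each $i$ it writes one pair $(i,b_i)$. At the end it gives a feasible $C$ containing every $b_i$. The cost is $\sum_i\ham(x_i,b_i)$.
\item {\em Label output} (writing $\U$). For each $i$ it writes one pair $(i,j_i)$. At the end it gives a feasible $C$. The cost is $\sum_i\ham(x_i,c_{j_i})$.
\end{itemize}
Pairs may be written in any order, but cannot be revised. The {\em space} is the number of bits kept from one row to the next. The relations are read-only and are not counted. A writer has {\em ratio} $\alpha$ if, on every input, its output is valid and costs at most $\alpha\cdot OPT$ with probability at least $3/4$. In {\em random order}, the rows are arbitrary but are uniformly permuted, and the probability includes the permutation.

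Our first algorithm uses the following offline routine.

\begin{theorem}[Follows from Bhattacharya \etal~\cite{bgjk}]\label{thm:solve}
Given at most $n$ rows and $0<\eta\le1/2$, an algorithm {\tt Solve} returns a feasible tuple in time $nd(\log n)^k2^{\tilde O(k^2/\eta^2)}$. With probability at least $1-\frac1{20(k+1)}$ the tuple is $(1+\eta)$-approximate.
\end{theorem}
This is Theorem~3 of~\cite{bgjk}, seeded with $k$-means++~\cite{av} and repeated $O(\log 2k)$ times. If sampled rows are held as pointers and candidates are evaluated one at a time, its working memory is $O(kd\log\frac k\eta)+(k/\eta)^{O(1)}\log n$ bits.

\paragraph{Holding rows back}
In random order one would like to store a short prefix, solve the problem on it, and use those centers for the rest. No short prefix works, since $OPT$ may be tiny and one late row may then change the solution.

We use the fact that Hamming cost is also a description length. While the optimum of the prefix is below a threshold $T$, its rows can be stored {\em exactly}, as a multiset, in $O((T+kd)\log n)$ bits. Once that optimum exceeds about $k^3d/\veps^2$, the prefix represents the whole input. What cannot be stored is the list of {\em positions} of a frequent row. We show that any row that becomes frequent while the optimum is still small is a center of every good solution. So its copies can be written out at once.

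Rows are kept in an {\em archive}. This is a tree whose root is the zero vector and whose other nodes are the distinct nonzero rows seen so far. A new node is attached to a nearest existing node, and lists the coordinates in which the two differ. The {\em size} of the archive is the total length of these lists. Each node also keeps its multiplicity and the indices of its copies that are {\em pending}, that is, not yet written.

\begin{framed}
\noindent{\tt HoldBack}$(T,\eta)$
\begin{enumerate}
\item[(1)] $W\leftarrow\emptyset$. For $t=1,\dots,n$, do lines (2)--(4).
\item[(2)] Insert $x_t$ in the archive. If $x_t\in W$, write $(t,x_t)$; else make $t$ pending.
\item[(3)] If $t=n$, or the size exceeds $2T+kd$, or more than $(7k+1)T$ indices are pending: $C\leftarrow{\tt Solve}(x_1,\dots,x_t)$, and go to (5).
\item[(4)] If $x_t$ has now occurred exactly $7T$ times: $C\leftarrow{\tt Solve}(x_1,\dots,x_t)$. If $C$ costs at least $2T$ on these rows, go to (5). Otherwise {\em certify} $x_t$: add it to $W$ and write $(i,x_t)$ for each of its pending copies $i$.
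\item[(5)] If $W\not\subseteq C$, replace $C$ by the tuple found at the last certification.
\item[(6)] Write the nearest center of $C$ for all pending and future rows. Output $C$.
\end{enumerate}
\end{framed}

\begin{theorem}[Main result for random order]\label{thm:random}
Let $0<\veps\le1/2$. In random order, constrained binary $k$-means has a writer with row output, ratio $1+\veps$ and space $O(k^4d\veps^{-2}\log n)$. It runs in total time $nd(\log n)^k2^{\tilde O(k^2/\veps^2)}$ and needs $(k/\veps)^{O(1)}\log n$ further bits of scratch memory. The same holds for generalised binary $\ell_0$-rank-$r$ with $k=2^r$. Over $GF(2)$ it also holds with label output.
\end{theorem}

\begin{theorem}[Lower bounds for random order]\label{thm:randomlb}
\begin{enumerate}
\item[(a)] There is a constant $c>0$ such that, for $\veps\le c$, $d\ge4$ and $n\ge d/(c\veps^2)$, a random-order writer for rank one with ratio $1+\veps$ needs space $\Omega\big(\frac d{\veps^2}\log\frac{\veps^2n}d\big)$, in either format.
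\item[(b)] For Boolean rank two and $d=3$, a random-order writer with label output and finite ratio needs space $\Omega(n)$.
\end{enumerate}
\end{theorem}
Thus Theorem~\ref{thm:random} is optimal in $d$, $\veps$ and $n$ simultaneously once $n\ge(d/\veps^2)^{1.01}$. Part (b) shows that the format matters: over the Boolean semiring one can write $\B$ in small space, but not $\U$.

\paragraph{Worst-case order}
Here a second pass is necessary, and with row output we can say exactly what is lost without it.

\begin{theorem}[Worst-case order]\label{thm:worst}
Consider rank one in worst-case order, with $n$ large. A writer with space at most $n/500$ has ratio $\Omega(d)$, in either format. With row output and space $s$, the best ratio is $\Theta(nd\log n/s)$ whenever $c'd\log n\le s\le n^{0.99}$, for a suitable constant $c'$.
\end{theorem}

The loss disappears if the rank of the output may grow slowly with $n$.

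\begin{theorem}[Main result for relaxed rank]\label{thm:wide}
Let $0<\veps\le1/2$, and let $n$ be known.
\begin{enumerate}
\item[(a)] There is a one-pass algorithm that writes $b_i$ as soon as it reads $x_i$ and has the following guarantee for every fixed order. With probability at least $3/4$, the cost is at most $(1+\veps)OPT^\star$ and $\B$ has at most $K=\tilde O(k\veps^{-6}\log^2d\,\log n)$ distinct rows. The hidden factor is polynomial in $\log(k\veps^{-1}\log n)$. The memory is $O(Kd)$ bits, and the time per row is $d(k\veps^{-1}\log n)^{O(\veps^{-2}\log(1/\veps))}$.
\item[(b)] Let $d\ge\log_2n$. Suppose a one-pass algorithm with space at most $\sqrt n$ writes the rows of a matrix $\B$, possibly with delays. If on every input, with probability at least $3/4$, $\B$ has rank at most $K$ and cost at most twice the rank-one optimum, then $K=\Omega(\log n)$.
\end{enumerate}
\end{theorem}
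Rank here may be taken over any field or over the Boolean semiring. For fixed $\veps$ and $\log_2n\le d\le2^{(\log n)^{o(1)}}$, the output rank needed to compete with rank one is therefore $(\log n)^{1+o(1)}$.

\subsection{Related work}
Offline approximation schemes are due to Ban \etal~\cite{ban} and Fomin \etal~\cite{fomin}. The closest streaming results are the four-pass scheme of~\cite{bgjk} and the two-pass scheme of~\cite{vvwz}. We know of no earlier one-pass scheme that produces the matrix in $o(n)$ bits. Write-only output comes from the W-streaming model of Demetrescu, Finocchi and Ribichini~\cite{dfr}. Behnezhad \etal~\cite{bdhks} used it for edge colouring in both random and worst-case order.

Online clustering allows no delay. Liberty, Sriharsha and Sviridenko~\cite{lss} observed that two close points, possibly followed by a distant one, defeat any online algorithm with $k$ labels. Our hard instances build on this example, adding an argument that the decision cannot be postponed. Moseley, Newman and Pruhs~\cite{mnp} avoid the example by assuming a known bound on the optimum. The geometrically growing blocks behind Theorem~\ref{thm:wide}(b) follow~\cite{lv,mos}.

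With $k$ times polylogarithmically many centers, online algorithms based on Meyerson's sampling~\cite{mey} achieve logarithmic or constant ratios~\cite{lss,br,bimd}. Theorem~\ref{thm:wide}(a) brings the ratio down to $1+\veps$ on the hypercube. Regret bounds for online $k$-means~\cite{cgkr,glwz} concern a different model, in which the centers may change at every step.

We use several known techniques. Uniform sampling for clustering under a diameter bound goes back to Mishra, Oblinger and Pitt~\cite{mop}. Lemma~\ref{lem:uniform} adapts the dimension-free argument of Biau, Devroye and Lugosi~\cite{bdl} to relative error by subtracting a reference solution, as is done for coresets~\cite{fl}. Section~\ref{sec:wide} combines Meyerson's sampling with projected gradient steps~\cite{zin} and with the weight-doubling method for online set cover~\cite{aaabn}.

\section{Analysis of {\tt HoldBack} (Proof of Theorem~\ref{thm:random})}
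Let $\Phi_t(C)=\sum_{i\le t}\ham(x_i,C)$, and let $OPT_t$ be its minimum over feasible $C$. Both are nondecreasing in $t$. Let $t^*$ be the time at which the algorithm reaches line (5). We begin with the facts that do not depend on the order.

\begin{lemma}\label{lem:basic}
For every order and every integer $T\ge1$, the algorithm has space $O(k(T+d)\log n)$ and calls {\tt Solve} at most $k+1$ times. Its output is valid and costs $\Phi(C)$, where $C$ is the final tuple. If all calls succeed, then:
\begin{enumerate}
\item[(i)] $t^*=n$ or $OPT_{t^*}\ge T$;
\item[(ii)] if $OPT<T$, the cost is at most $(1+\eta)OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Line (3) keeps the size at most $2T+(k+1)d$ and the number of pending indices at most $(7k+1)T+1$. Every node other than the root adds at least one to the size. This gives the space bound.

A tuple of cost below $2T$ contains every vector that has occurred $7T$ times. Hence $W\subseteq C$ after each certification, so there are at most $k$ certifications and $k+1$ calls. Line (5) ensures that the final tuple contains $W$. Thus every row receives a nearest center of that tuple.

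For (i), fix an optimal clustering of the first $t$ rows. The first row of a cluster adds at most $d$ to the size. Any other row adds at most its distance to the preceding row of its cluster, which is at most the sum of their costs. So the size is at most $2\,OPT_t+kd$, and a size above $2T+kd$ implies $OPT_t>T$. Next, no vector has more than $7T$ pending copies. If more than $(7k+1)T$ indices are pending, then any $k$ centers miss more than $T$ of these rows, and again $OPT_t>T$. Finally, an exit from line (4) gives $OPT_t\ge2T/(1+\eta)\ge T$.

If $OPT<T$, then $t^*=n$ by (i). The last call returns a tuple of cost at most $(1+\eta)OPT<2T$. It contains $W$, so line (5) keeps it.\qed
\end{proof}

The time $t^*$ depends on the data, so we need a sampling bound for all long prefixes at once. Assuming $OPT>0$, define
\[
Z_t=\max_{C\textrm{ feasible}}\frac{\left|\frac nt\Phi_t(C)-\Phi(C)\right|}{\Phi(C)}.
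\]
A union bound over tuples would cost another factor of $d$ in the space. The next lemma avoids this, and loses no logarithm.

\begin{lemma}\label{lem:uniform}
In random order, for $1\le m\le n$,
\[
\pr\Big[\max_{m\le t\le n}Z_t>\eta\Big]\le\frac{13}{\eta}\sqrt{\frac{k^3dn}{m\cdot OPT}}.
\]
\end{lemma}
\begin{proof}
Given the rows in positions $t+1,\dots,n$, the row $x_t$ is uniform among the rest. So the conditional mean of $\Phi_{t-1}(C)/(t-1)$ is $\Phi_t(C)/t$. By convexity, $Z_n,Z_{n-1},\dots,Z_m$ is a nonnegative submartingale. Doob's inequality bounds the probability by $\E[Z_m]/\eta$.

The expectation of a convex function of a sum of sampled vectors can only increase when we sample with replacement~\cite{hoe,gn}. Let $y_1,\dots,y_m$ be independent uniform rows and $\sigma_1,\dots,\sigma_m$ independent uniform signs. Symmetrisation gives
\begin{equation}\label{eq:sym}
\E[Z_m]\le\frac{2n}m\,\E\max_C\frac{|\sum_i\sigma_i\ham(y_i,C)|}{\Phi(C)}.
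\end{equation}
Fix optimal centers $o_1,\dots,o_k$, with cluster sizes $n_1,\dots,n_k$. For $x$ in cluster $a$, write $\ham(x,C)=\ham(o_a,C)+g_C(x)$. We bound the two terms separately, in units of $\kappa=\sqrt{k^3dm/(n\cdot OPT)}$.

\smallskip\noindent\underline{First term.}
Let $S_a$ be the sum of the signs of the samples in cluster $a$, so that $\E[S_a^2]=mn_a/n$. The triangle inequality gives $\sum_an_a\ham(o_a,C)\le OPT+\Phi(C)\le2\Phi(C)$. Since distances are at most $d$, Cauchy--Schwarz over the nonempty clusters gives
\[
\Big|\sum_aS_a\ham(o_a,C)\Big|\le\sqrt{2d\,\Phi(C)}\,\Big(\sum_aS_a^2/n_a\Big)^{1/2}.
\]
As $\Phi(C)\ge OPT$, this term contributes at most $\sqrt2\kappa$ to the expectation in (\ref{eq:sym}).

\smallskip\noindent\underline{Second term.}
For $x$ in cluster $a$, let $u=x\oplus o_a$, and let $|u|$ be its number of ones. Put $\beta_{aj}=\ham(o_a,c_j)-\ham(o_a,C)\in\{0,\dots,d\}$. Let $\chi_{aj}\in\{\pm1\}^d$ be $+1$ where $c_j$ and $o_a$ agree and $-1$ elsewhere. With the real inner product,
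\[
g_C(x)=\min_j\big(\beta_{aj}+\langle u,\chi_{aj}\rangle\big)
=\min_j\big(\min(\beta_{aj},2|u|)+\langle u,\chi_{aj}\rangle\big).
\]
The second equality holds because some $\beta_{aj}$ is zero, which gives a value at most $|u|$, while every truncated value is at least $|u|$. Moreover,
\[
\min(\beta_{aj},2|u|)=\sum_{l=1}^d[l\le\beta_{aj}]\,[l\le2|u|].
\]
Let $\phi(x)\in\{0,1\}^{2dk}$ have $k$ blocks. Block $a$ consists of $u$ followed by $([l\le2|u|])_{l\le d}$, and the other blocks are zero. Then $\norm{\phi(x)}_2^2\le3|u|$. Also $g_C(x)=\min_j\langle\phi(x),w_j\rangle$ for vectors $w_j\in\{0,\pm1\}^{2dk}$ that do not depend on $x$.

For a class $\mathcal F$ of functions let $\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}\sum_i\sigma_if(y_i)$. The class $\mathcal L$ of functions $\langle\phi(\cdot),w\rangle$ with $\norm w_2^2\le2dk$ satisfies
\[
\Rad(\mathcal L)=\sqrt{2dk}\;\E\Big\lVert\sum_i\sigma_i\phi(y_i)\Big\rVert_2\le\sqrt{6dkm\cdot OPT/n}.
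\]
Composing with a $1$-Lipschitz function does not increase $\Rad$~\cite{lt}. Since $\min(f,f')=\frac12(f+f'-|f-f'|)$, the class of minima of a member of $\mathcal F$ and a member of $\mathcal F'$ has $\Rad$ at most $\Rad(\mathcal F)+\Rad(\mathcal F')$. So the class of minima of $k$ members of $\mathcal L$ has $\Rad$ at most $k\,\Rad(\mathcal L)$. This class contains zero, so inserting an absolute value costs at most a factor of two. The second term therefore contributes at most $2k\,\Rad(\mathcal L)/OPT\le2\sqrt6\kappa$.

Altogether $\E[Z_m]\le2(\sqrt2+2\sqrt6)\kappa n/m\le13\kappa n/m$.\qed
\end{proof}

We now run the algorithm with $\eta=\veps/5$ and $T=\lceil2\cdot10^6k^3d/\eta^2\rceil$. By Lemma~\ref{lem:basic}(ii) we may assume $OPT\ge T$. Put
\[
m=\Big\lceil\frac{nT}{20\,OPT}\Big\rceil\le n\qquad\textrm{and}\qquad m'=\min\Big(n,\Big\lfloor\frac{3nT}{OPT}\Big\rfloor\Big).
\]

\begin{lemma}\label{lem:events}
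With probability at least $4/5$, all of the following hold.
\begin{enumerate}
\item[(i)] Every call to {\tt Solve} succeeds.
\item[(ii)] $OPT_{m-1}<T$.
\item[(iii)] $Z_t\le\eta$ for all $t\ge m$.
\item[(iv)] Every vector with at least $7T$ copies among the first $m'$ rows has more than $2\,OPT$ copies in the whole input.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each item fails with probability at most $1/20$. For (i) use Theorem~\ref{thm:solve}. For (ii), an optimal tuple has expected cost at most $T/20$ on the first $m-1$ rows, and Markov's inequality applies. For (iii), Lemma~\ref{lem:uniform} gives the bound $\frac{13}\eta\sqrt{20k^3d/T}\le\frac1{20}$.

For (iv), we form groups of rows. One group contains all rows that are not optimal centers, and there are at most $OPT$ of these. Each optimal center with at most $2\,OPT$ copies gives one more group. The number of rows of a group among the first $m'$ is hypergeometric, with mean and variance at most $6T$. By Chebyshev's inequality, the probability that some group reaches $7T$ is at most $6(k+1)/T\le1/20$.\qed
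\end{proof}

Assume these four events. By (ii) and Lemma~\ref{lem:basic}(i), $t^*\ge m$. So by (iii) the tuple $C$ computed at time $t^*$ satisfies
\[
\Phi(C)\le\frac{n}{t^*}\cdot\frac{(1+\eta)OPT_{t^*}}{1-\eta}\le\frac{(1+\eta)^2}{1-\eta}\,OPT\le(1+\veps)OPT.
\]
It remains to show that line (5) keeps $C$. Suppose a vector is certified at time $t$, so that $OPT_t<2T$. Either $t<m$, or (iii) gives $(1-\eta)\frac tnOPT<2T$. In both cases $t\le m'$. By (iv) the vector has more than $2\,OPT\ge\Phi(C)$ copies, so it belongs to $C$. Hence $W\subseteq C$, and the ratio is $1+\veps$.

The space bound follows from Lemma~\ref{lem:basic}. A depth-first traversal of the archive can maintain the current vector and its distance to $x_t$, in total time $O(T)$. So an insertion, or an access to a row by {\tt Solve}, takes time $d(k/\veps)^{O(1)}$. The time and scratch bounds follow from Theorem~\ref{thm:solve} and the remark after it.

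Finally, consider label output over $GF(2)$. Keep an ordered basis of the span of $W$, appending each certified vector that is not already in the span. At every certification $W$ lies in a subspace of dimension at most $r$, so the basis has at most $r$ vectors. Label a certified vector by its coefficients, padded with zeros. In line (6), extend the basis to $r$ rows that span the subspace $C$, and use these rows as $\V$. All earlier labels remain correct. This proves Theorem~\ref{thm:random}.

\section{Lower bounds (Proofs of Theorems~\ref{thm:randomlb}, \ref{thm:worst} and \ref{thm:wide}(b))}
The writer may know $n$ and the current index, and may have free access to its random string. ``By time $t$'' means before row $t+1$ is read. For rank one, row output gives label output at no cost: use label $1$ exactly when $b_i\ne0$. All four arguments use the fact that postponing many rows requires remembering where they were.

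\begin{lemma}\label{lem:forget}
Let the rows be independent, and let each of the first $t$ equal a vector $b$ with probability at most $p$. Put $I=\{i\le t:x_i=b\}$. Let $J\subseteq\{1,\dots,t\}$ be determined by what an algorithm with space $s$ writes after time $t$. If $g\ge ehp>0$, then
\[
\pr\big[\,|J|\le h\textrm{ and }|J\cap I|\ge g\,\big]\le2^s(ehp/g)^g.
\]
\end{lemma}
\begin{proof}
Condition on the random string and on the rows after $t$. The law of $I$ is unchanged, and $J$ is now a function of the memory at time $t$. So $J$ ranges over at most $2^s$ fixed sets. For a fixed set of size at most $h$, the Chernoff bound shows that it contains $g$ or more elements of $I$ with probability at most $(ehp/g)^g$.\qed
\end{proof}

An i.i.d.\ stream, conditioned on its multiset of rows, is in random order. So a random-order writer succeeds on i.i.d.\ streams with probability at least $3/4$.

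\paragraph{Proof of Theorem~\ref{thm:randomlb}(a)}
Let $b=10\cdots0$, $z=01\cdots1$, $D=d-1$, $q=300/\veps^2$ and $\mu=qD$. Under the law $P_\pm$, each row is independently $b$ with probability $\mu/n$, $z$ with probability $(1\pm4\veps)q/n$, and zero otherwise. Let $N_b$ and $N_z$ be the counts of $b$ and $z$. Call a run {\em good} if the writer succeeds, $|N_b-\mu|\le\veps\mu$, and $|N_z-(1\pm4\veps)q|\le\veps q$. By Chebyshev's inequality, a run is good with probability at least $0.74$ under either law.

If the free center $v$ is not $b$, every copy of $b$ costs at least one. If $v=b$, every copy of $z$ costs at least $D$. Hence $OPT=\min(N_b,DN_z)$.

In a good run under $P_-$ we have $(1+\veps)DN_z<N_b$, so $v=b$. Each index whose label differs from $[x_i=b]$ adds one to the cost $DN_z$. So there are at most $\veps\mu$ such indices.

In a good run under $P_+$ we have $(1+\veps)N_b<DN_z$, so $v\ne b$. The cost beyond one unit for each copy of $b$ is at most $\veps N_b\le2\veps\mu$. In particular, some copy of $z$ costs less than $\veps D$, so $v$ has at least three ones. A copy of $b$ with label $1$ then costs at least two. So at most $2\veps\mu$ copies of $b$ have label $1$.

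Let $\delta=10^{-7}$ and $t=\lfloor\delta n\rfloor$, and define $I$ as in Lemma~\ref{lem:forget}. Let $\mathcal E$ be the event that at most $2\veps\mu$ indices of $I$ have label $1$ by time $t$. We have shown that $P_+(\mathcal E)\ge0.74$. The relative entropy between the two laws of one row is at most their $\chi^2$-divergence, which is at most
\[
(8\veps q/n)^2(n/q+2)\le38400/n.
\]
By Pinsker's inequality, the two laws of the first $t$ rows are within total variation distance $0.05$. Hence $P_-(\mathcal E)\ge0.69$.

If $c$ is small enough, then $|I|\ge\delta\mu/2$ with probability at least $0.99$, and $3\veps\le\delta/4$. Let $J$ be the set of indices $i\le t$ that get label $1$ after time $t$. Under $P_-$, with probability at least $0.42$, the run is good, $\mathcal E$ holds and $|I|\ge\delta\mu/2$. In that case
\[
|J|\le N_b+\veps\mu\le2\mu\qquad\textrm{and}\qquad|J\cap I|\ge|I|-3\veps\mu\ge\delta\mu/4.
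\]
Lemma~\ref{lem:forget} gives $0.42\le2^s\big(8e\mu/(\delta n)\big)^{\delta\mu/4}$. For small enough $c$, this is the claimed bound.\qed

\paragraph{Proof of Theorem~\ref{thm:randomlb}(b)}
Each row is independently $b=110$ with probability $p=1/100$. Under the first law, it is $100$ or $010$ with probability $5/n$ each. Under the second law, it is $001$ with probability $10/n$. Otherwise it is zero. In both cases $OPT=0$, and with probability at least $0.98$ every rare vector of the law occurs.

In an exact Boolean factorisation, a unit vector that is a row of $\A$ must be a row of $\V$. So when the rare vectors occur, success under the first law requires label $(1,1)$ on exactly the copies of $b$. Under the second law, no copy of $b$ may get that label.

For $t=\lfloor n/1000\rfloor$, the two laws of the first $t$ rows are within distance $0.01$. So under the first law, with probability at least $0.72$, no index of $I$ has label $(1,1)$ by time $t$. Let $J$ be the set of indices $i\le t$ that get this label later. For large $n$, with probability at least $0.4$ we have $J=I$ and $pt/2\le|I|\le2pt$. Lemma~\ref{lem:forget} gives $0.4\le2^s(4ep)^{pt/2}$, so $s=\Omega(n)$.\qed

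\paragraph{Proof of Theorem~\ref{thm:worst}}
We may take $n$ even, by padding with a zero row. Choose $m$ with
\begin{equation}\label{eq:m}
400\le m\le n/100\qquad\textrm{and}\qquad s\le\frac m4\log_2\frac n{50m}-4.
\end{equation}
For $s\le n/500$ we can take $m=n/100$. For $c'd\log n\le s\le n^{0.99}$ we can take $m=\Theta(s/\log n)$.

Use $b=10\cdots0$ and $z=01\cdots1$. Each of the first $t=n/2$ rows is independently $b$ with probability $2m/n$, and zero otherwise. Then $m/2\le|I|\le2m$ with probability at least $0.99$.

Suppose first that the remaining rows are zero. Then $OPT=0$, so success means that exactly the indices of $I$ get label $1$. Apply Lemma~\ref{lem:forget} to the indices that get label $1$ after time $t$, with $h=2m$ and $g=m/4$. By (\ref{eq:m}) its bound is at most $1/16$. So the following event has probability more than $0.67$: $|I|\le2m$, and at least $m/4$ indices of $I$ have label $1$ by time $t$. With row output, we include in the event that these indices received the row $b$.

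This event does not depend on the remaining rows, so let them all be $z$ instead. With positive probability the event holds and the writer succeeds. Now $OPT\le2m$. Since $\ham(b,v)+\ham(z,v)=d$, the cost is at least
\[
\tfrac m4\,\ham(b,v)+\tfrac n2\min\big(d-1,\ham(z,v)\big)\ge\tfrac m4(d-1).
\]
So the ratio is at least $(d-1)/8$. With row output, $v$ must equal $b$. The cost is then at least $n(d-1)/2$, and the ratio is at least $n(d-1)/(4m)$.

For the matching upper bound, run {\tt HoldBack} with $k=2$, $\eta=1/2$ and $T=\Theta(s/\log n)$. If $OPT<T$, use Lemma~\ref{lem:basic}(ii). Otherwise the cost is at most $nd\le(nd/T)\,OPT$.\qed

\paragraph{Proof of Theorem~\ref{thm:wide}(b)}
Take $L=\lfloor\frac1{20}\log_2n\rfloor$ blocks of $n'=\lfloor n/L\rfloor$ rows, and let $m_j=16^j\sqrt n\le n^{0.7}$. In block $j$, each row is independently the unit vector $e_j$ with probability $m_j/n'$, and zero otherwise. With probability $1-o(1)$, every $e_j$ occurs between $0.9m_j$ and $1.1m_j$ times.

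Consider the stream made of the first $j$ blocks followed by zeros. Its rank-one optimum is then at most $1.1m_j/15$. So in a successful run, at least $m_j/2$ copies of $e_j$ receive the row $e_j$, and at most $2m_j$ indices receive it in total. By Lemma~\ref{lem:forget}, the probability that this happens with all these pairs written after block $j$ is at most $2^s(4em_j/n')^{m_j/2}=o(1)$.

Thus $e_j$ is written by the end of block $j$ with probability at least $0.74$. This remains true on the stream with all $L$ blocks. On that stream the expected number of distinct vectors among $e_1,\dots,e_L$ that are written is at least $0.74L$. It is also at most $K+L/4$, because the number of distinct unit rows is a lower bound on the rank. Hence $K\ge0.49L$.\qed

\section{Analysis for relaxed rank (Proof of Theorem~\ref{thm:wide}(a))}\label{sec:wide}
Using input rows as centers can lose a factor of two, so we build new centers from short sequences of sampled rows. We first show that few corrections are needed to track one unknown center. We then select among all short sequences while opening few centers. In this section,
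\[
\eta=\veps/7,\quad M=\lceil2/\eta\rceil,\quad\tau=\lceil8M^2\ln M\rceil,\quad N=(\tau+1)(\lfloor\log_2d\rfloor+2).
\]

A sequence $y_0,\dots,y_a$ of binary vectors defines a point $z\in\{0,\frac1M,\dots,1\}^d$ as follows. Start at $z=y_0$. For each later $y_i$, move every coordinate of $z$ that differs from $y_i$ by $1/M$ towards it. The $M$ {\em roundings} of the sequence are the binary vectors $([z[l]\ge\theta/M])_{l\le d}$, for $\theta=1,\dots,M$. Their mean distance from a binary vector $x$ is $\norm{x-z}_1$.

A {\em tracker} for a center $c$ holds one such sequence, initially empty. Call $x$ {\em bad} if the sequence is empty or if $\norm{x-z}_1>(1+2/M)\ham(x,c)$. When a bad vector is {\em fed} to the tracker, it is appended to the sequence, unless the sequence already has $\tau+1$ terms. In that case the tracker starts a new sequence consisting of $x$ alone. Trackers appear only in the analysis.

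\begin{lemma}\label{lem:tracker}
A tracker can be fed at most $N$ bad vectors.
\end{lemma}
\begin{proof}
Let $s_l=M|z[l]-c[l]|$ and $\Psi=\sum_ls_l(s_l+1)/(2M)$. Then $\norm{z-c}_1\le\Psi\le M\norm{z-c}_1$. Consider appending $x$. A coordinate with $x[l]=c[l]$ changes $\Psi$ by $-s_l/M=-|x[l]-z[l]|$. Any other coordinate changes it by at most $(s_l+1)/M=1+1/M-|x[l]-z[l]|$. If $x$ is bad, then also $\norm{z-c}_1\le2\norm{x-z}_1$. So the total change is at most
\[
\Big(1+\frac1M\Big)\ham(x,c)-\norm{x-z}_1\le-\frac{\norm{x-z}_1}{M+2}\le-\frac\Psi{4M^2}.
\]
Hence, after $\tau$ bad vectors have been appended to $y_0$, we have $\Psi\le\ham(y_0,c)/M$. The next bad vector $x$ satisfies
\[
\tfrac2M\ham(x,c)<\norm{x-z}_1-\ham(x,c)\le\norm{z-c}_1\le\tfrac1M\ham(y_0,c).
\]
So each new sequence starts at less than half the previous starting distance from $c$. These distances are integers between $0$ and $d$. There are thus at most $\lfloor\log_2d\rfloor+2$ sequences, each with at most $\tau+1$ terms.\qed
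\end{proof}

The algorithm keeps a list of sampled rows. A {\em candidate} is a nonempty subsequence of this list with at most $\tau+1$ terms, together with a threshold $\theta$. It is located at the corresponding rounding, and it has a weight, initially $w_0$. For a large absolute constant $\gamma$, put
\begin{align*}
F&=\lceil kM\log_2n\rceil^\gamma,&w_0&=\frac1{2M(F+1)^{\tau+1}},\\
P&=\lceil kN(1+M\log_2(4/w_0))\rceil,&S&=\frac{3P}\eta(1+\ln nd).
\end{align*}
We have $S=O(kM^2\tau^2\log d\,\log n\,\log F)$, so we can choose $\gamma$ with $20S+1\le F$. The algorithm gives up if it has more than $20S$ samples, and all sums below stop at that point. In particular, the initial weights of all candidates add up to at most $1/2$.

\begin{framed}
\noindent{\tt WriteNow}$(k,\veps)$\\
{\bf Constants}: as above, and $\ell=\lceil8\ln(20d/\eta)\rceil$
\begin{enumerate}
\item[(1)] $\Lambda_0\leftarrow0$. For $t=1,\dots,n$, do lines (2)--(5).
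\item[(2)] Let $\mu_t$ be the least integer such that the candidates within distance $\mu_t$ of $x_t$ have total weight at least $1$. (Set $\mu_1=1$.)
\item[(3)] $f_t\leftarrow\max(1,\lfloor\eta\Lambda_{t-1}/P\rfloor)$; \ $\lambda_t\leftarrow\min(\mu_t,f_t)$; \ $\Lambda_t\leftarrow\Lambda_{t-1}+\lambda_t$.
\item[(4)] If $0<\mu_t<f_t$, write the open vector nearest to $x_t$. Otherwise write $x_t$.
\item[(5)] With probability $\lambda_t/f_t$, do the following. Add $x_t$ to the samples, which creates new candidates. Pick $\rho$ uniformly from $\{0,\dots,\mu_t-1\}$, and let $Q$ be the set of candidates within distance $\rho$ of $x_t$. Make $\ell$ independent draws from $Q$ in proportion to weight, and {\em open} their vectors. Multiply the weights in $Q$ by the power of two that brings their total into $[2,4)$.
\end{enumerate}
\end{framed}

The set $Q$ is nonempty, because $x_t$ alone is a candidate. Before the multiplication, its weight is below $3/2$: the old candidates contribute less than $1$ since $\rho<\mu_t$, and the new ones at most $1/2$. So every weight in $Q$ at least doubles, and no weight ever reaches $4$. The first row is always sampled, so $\mu_t$ is well defined and at most $d$.

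\begin{lemma}\label{lem:count}
With probability at least $19/20$ there are at most $20S$ samples. In that case at most $20(\ell+5)S$ distinct vectors are written.
\end{lemma}
\begin{proof}
Line (3) gives $\Lambda_t\le(2P/\eta+1)f_t\le3Pf_t/\eta$. Since $\Lambda_1=1$ and $\Lambda_n\le nd$,
\[
\sum_t\frac{\lambda_t}{f_t}\le\frac{3P}\eta\sum_t\frac{\lambda_t}{\Lambda_t}\le S.
\]
So the expected number of samples is at most $S$, and Markov's inequality applies. A written vector is open, or is a sample (if $\mu_t\ge f_t$), or carries weight at least $1$ (if $\mu_t=0$). Each sample opens at most $\ell$ vectors. Weights never decrease, and their total is at most $1/2$ plus $4$ for each sample. The count follows.\qed
\end{proof}

\begin{lemma}\label{lem:charge}
Let $G=\max\big((1+5\eta)OPT^\star,P/\eta\big)$. Then $\pr[\Lambda_n>G]\le1/20$.
\end{lemma}
\begin{proof}
Fix optimal unconstrained centers, with one tracker each. Let $c(t)$ be the center serving $x_t$. We say when step $t$ makes {\em progress}, and write $\pi_t$ for the probability of progress given the past.

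\smallskip\noindent\underline{Case 1}: $x_t$ is bad for the tracker of $c(t)$. Progress means that $x_t$ is sampled, and we then feed it to the tracker. Here $f_t\pi_t=\lambda_t$.

\smallskip\noindent\underline{Case 2}: $x_t$ is not bad. The tracker's sequence consists of samples, so its roundings are candidates. Fix one at distance $h\le(1+\eta)\ham(x_t,c(t))$ from $x_t$. Progress means that $x_t$ is sampled and $\rho\ge h$, in which case the weight of this candidate at least doubles. If $\mu_t>0$, then $f_t\pi_t=\lambda_t\max(0,1-h/\mu_t)\ge\lambda_t-h$. If $\mu_t=0$, then $\lambda_t=\pi_t=0$.

\smallskip
In both cases,
\begin{equation}\label{eq:charge}
f_t\pi_t\le\lambda_t\le f_t\pi_t+(1+\eta)\ham(x_t,c(t)).
\end{equation}
By Lemma~\ref{lem:tracker}, Case 1 makes progress at most $kN$ times. So at most $kNM$ candidates ever appear in Case 2, and each can double at most $\log_2(4/w_0)$ times. Thus at most $P$ steps make progress.

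Let $\xi_t$ be the indicator of progress, and consider the martingale $Y_t=\sum_{i\le t}f_i(\pi_i-\xi_i)$. Let $u$ be the first time at which $\Lambda_u>G$, or the end of the run if there is none. For $t\le u$ we have $f_t\le\eta G/P$. Hence $\Lambda_u\le2G$, and (\ref{eq:charge}) gives
\[
\E[Y_u^2]\le\E\sum_{t\le u}f_t^2\pi_t\le2\eta G^2/P.
\]
Also $\sum_{t\le u}f_t\xi_t\le\eta G$. So if $\Lambda_u>G$, summing (\ref{eq:charge}) gives
\[
Y_u\ge G-(1+\eta)OPT^\star-\eta G\ge\Big(1-\eta-\frac{1+\eta}{1+5\eta}\Big)G\ge\eta G.
\]
By Chebyshev's inequality, this has probability at most $2/(\eta P)\le1/20$.\qed
\end{proof}

\begin{lemma}\label{lem:round}
With probability at least $19/20$, the cost is at most $(1+\eta)\Lambda_n$.
\end{lemma}
\begin{proof}
Condition on the samples and the radii. They determine all weights and do not depend on the draws. Only rows with $0<\mu_t<f_t$ incur cost. For these rows $\lambda_t=\mu_t\ge1$, so there are at most $\Lambda_n$ of them.

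For such a row, the ball of radius $\mu_t$ around $x_t$ has weight at least $1$. At least $1/2$ of this was added by earlier multiplications. Each multiplication adds to the ball at most four times the probability that one draw of the same step lands in the ball. So the ball contains no open vector with probability at most $e^{-\ell/8}\le\eta/(20d)$.

The row costs at most $\lambda_t$ if the ball contains an open vector, and at most $d$ otherwise. Rows of the second kind have expected total cost at most $\eta\Lambda_n/20$. Markov's inequality finishes the proof.\qed
\end{proof}

The events of Lemmas~\ref{lem:count}--\ref{lem:round} hold together with probability at least $17/20$. If $\Lambda_n\le P/\eta$, then $f_t=1$ throughout and the cost is zero. Otherwise $\Lambda_n\le(1+5\eta)OPT^\star$, and the cost is at most $(1+\eta)(1+5\eta)OPT^\star\le(1+\veps)OPT^\star$. The number of distinct rows is at most $K=20(\ell+5)S$, which has the stated order.

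The algorithm stores the samples with their radii and the exponents of their multipliers, the open vectors, and $\Lambda_t$. This takes $O(Kd)$ bits. Candidates are not stored. To compute $\mu_t$ or to make a draw, it enumerates them one at a time. The weight of a candidate is $w_0$ times the multipliers of those steps, since its creation, whose set $Q$ contained it. The weights are tallied by distance in $d+1$ counters of $O(\tau\log F)$ bits each. The time per row is $dF^{O(\tau)}$. This proves Theorem~\ref{thm:wide}(a).

\section{Conclusion and open problems}
When the approximating matrix itself must be produced, the single-pass question of Bhattacharya \etal~\cite{bgjk} has different answers in the two arrival orders. In random order there is a PTAS whose memory equals that of $O(\veps^{-2}\log n)$ rows, and less memory does not suffice. In worst-case order, a small-space PTAS needs either a second pass or an output whose rank grows with $n$.

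Two gaps remain. Our random-order bounds match only for fixed $k$, and we have not determined the right dependence on $k$, or on $r$ over $GF(2)$. In Theorem~\ref{thm:wide}, the two bounds differ by a factor of about $\log^2d$ for fixed $k$ and $\veps$. This leaves the following question.
\begin{quote}
{\it For fixed $r$ and $\veps$, can one pass in worst-case order, with $d\cdot\mathrm{polylog}(n)$ bits, write a matrix of rank $O(\log n)$ whose cost is within $1+\veps$ of the rank-$r$ optimum?}
\end{quote}

\begin{thebibliography}{99}
\bibitem{aaabn} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. SIAM J. Comput. 39(2), 2009.
\bibitem{av} D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA 2007.
\bibitem{ban} F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA 2019.
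\bibitem{bdhks} S. Behnezhad, M. Derakhshan, M. Hajiaghayi, M. Knittel, H. Saleh. Streaming and massively parallel algorithms for edge coloring. ESA 2019.
\bibitem{br} A. Bhaskara, A. K. Ruwanpathirana. Robust algorithms for online $k$-means clustering. ALT 2020.
\bibitem{bimd} R. Bhattacharjee, J. Imola, M. Moshkovitz, S. Dasgupta. Online $k$-means clustering on arbitrary data streams. arXiv:2102.09101.
\bibitem{bgjk} A. Bhattacharya, D. Goyal, R. Jaiswal, A. Kumar. Streaming PTAS for binary $\ell_0$-low rank approximation. arXiv:1909.11744.
\bibitem{bdl} G. Biau, L. Devroye, G. Lugosi. On the performance of clustering in Hilbert spaces. IEEE Trans. Inform. Theory 54(2), 2008.
\bibitem{cgkr} V. Cohen-Addad, B. Guedj, V. Kanade, G. Rom. Online $k$-means clustering. arXiv:1909.06861.
\bibitem{cwz} V. Cohen-Addad, D. P. Woodruff, S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. FOCS 2023.
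\bibitem{dfr} C. Demetrescu, I. Finocchi, A. Ribichini. Trading off space for passes in graph streaming problems. SODA 2006.
\bibitem{eehs} T. El Ghazi, J. Ellert, C.-C. Huang, T. Starikovskaya. Streaming algorithms for computing coresets and $k$-median clustering in the Hamming space. arXiv:2608.24347.
\bibitem{fl} D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.
\bibitem{fomin} F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. arXiv:1807.07156.
\bibitem{glwz} N. Gogate, A. Lu, D. P. Woodruff, S. Zhou. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216.
\bibitem{gn} D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
\bibitem{hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.
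\bibitem{lv} S. Lattanzi, S. Vassilvitskii. Consistent $k$-clustering. ICML 2017.
\bibitem{lt} M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer, 1991.
\bibitem{lss} E. Liberty, R. Sriharsha, M. Sviridenko. An algorithm for online $k$-means clustering. arXiv:1412.5721.
\bibitem{mey} A. Meyerson. Online facility location. FOCS 2001.
\bibitem{mop} N. Mishra, D. Oblinger, L. Pitt. Sublinear time approximate clustering. SODA 2001.
\bibitem{mnp} B. Moseley, H. Newman, K. Pruhs. Online $k$-median with consistent clusters. arXiv:2303.15379.
\bibitem{mos} M. Moshkovitz. Unexpected effects of online no-substitution $k$-means clustering. ALT 2021.
\bibitem{nm} S. Neumann, P. Miettinen. Biclustering and Boolean matrix factorization in data streams. arXiv:2012.03138.
\bibitem{vvwz} A. Velingker, M. V\"otsch, D. P. Woodruff, S. Zhou. Fast $(1+\veps)$-approximation algorithms for binary matrix factorization. ICML 2023.
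\bibitem{zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
\end{thebibliography}
\end{document}
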